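\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\est}{\widetilde{\nabla}\varphi}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for LancBiO:\\ Dynamic Lanczos via Conjugate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bilevel method LancBiO of Yang, Gao and Yuan estimates the hyper-gradient with one Lanczos step per outer iteration, although the Hessian changes at every step. Its $\mathcal{O}(\epsilon^{-1})$ convergence theorem was derived from Paige's perturbation theory for Ritz values. We give a short, elementary proof. In conjugate gradient form, the process satisfies two telescoping identities, from which every epoch is seen to contract the error if the total variation of the Hessians is below a threshold independent of the epoch length $m$. One induction on the descent inequality then gives the theorem. The proof needs neither a bounded upper-level gradient, nor an accurate initialization, nor a warm-up, and it allows an outer step size of order $1/m$ in place of $1/m^4$. We treat the subspace solution that the original proof analyzes. The original pseudocode prints a different formula, and an example shows that the theorem is false for that formula.
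\end{abstract}

\section{Introduction}
Bilevel problems arise when the objective depends on the solution of a second optimization problem, as in hyper-parameter selection \citep{pedregosa}. We study
\begin{equation*}
\min_{x\in\mathbb{R}^{d_x}}\ \varphi(x):=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\mathbb{R}^{d_y}}g(x,y),
\end{equation*}
with $g$ strongly convex in $y$. For $w=(x,y)$, write
\begin{equation*}
A(w)=\nabla^2_{yy}g(w),\quad J(w)=\nabla^2_{xy}g(w),\quad b(w)=\nabla_yf(w),\quad \hat v(w)=A(w)^{-1}b(w).
\end{equation*}
Implicit differentiation gives the hyper-gradient
\begin{equation}\label{eq:hyper}
\nabla\varphi(x)=G(x,y^*(x)),\qquad G(w):=\nabla_xf(w)-J(w)\hat v(w).
\end{equation}
The expensive ingredient is the Hessian inverse vector product $\hat v$.

LancBiO \citep{lancbio} spreads one Lanczos run for $\hat v$ over an \emph{epoch} of $m$ outer iterations and then restarts. The main result of that paper, Theorem~3.11, takes a step size $\theta\sim1/m$ for $y$ and a suitable step size $\lambda\sim1/m^4$ for $x$, with $x$ frozen during the first $m_0=\Omega(\log m)$ steps of each epoch. It asserts that
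\begin{equation}\label{eq:source}
\frac{m}{K(m-m_0)}\sum_{\substack{k\le K\\ (k\bmod m)>m_0}}\norm{\nabla\varphi(x_k)}^2=\mathcal{O}\left(\frac{m\lambda^{-1}}{K(m-m_0)}\right).
\end{equation}
The difficulty is that each Lanczos step uses a different matrix. The basis can therefore lose its orthogonality completely, and even the invertibility of the tridiagonal matrix requires proof.

\subsection{Contributions}
We prove \eqref{eq:source} without Ritz pairs, Gram matrices or polynomial approximation. No lemma of \citet{lancbio} and no result on Krylov methods is assumed.

Firstly, we show that the dynamic Lanczos process contracts the error in the energy norm (Lemma~\ref{lem:contract}). The argument follows one scalar measure of lost orthogonality, and its constants do not depend on the number of steps.

Secondly, we obtain stability and convergence of the outer iteration from the same inequality (Theorem~\ref{thm:main}). The result contains \eqref{eq:source}, holds for all $0\le m_0<m$, drops two of the original assumptions, and permits $\lambda\sim1/m$.

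Finally, we resolve a discrepancy between the original proof and the original pseudocode (Remark~\ref{rem:formula} and Appendix~\ref{app:printed}). This part only determines which statement is true and is not used in the convergence proof.

\subsection{Related Work}
\textbf{Perturbed Lanczos processes:} The classical analyses are those of \citet{paige} and \citet{greenbaum89}, and \citet{lancbio} adapt this theory to changing Hessians. Theirs is the only earlier proof of \eqref{eq:source} that we know of. \citet{chen26} recently simplified the classical theory by lifting a perturbed run to an exact run in a larger space; see also \citet{knyazev26}. Section~\ref{sec:relation} compares these routes with ours.

\textbf{Conjugate gradients (CG) and local orthogonality:} Several of our tools are classical. The Lanczos--CG correspondence and the expression of a search direction as a sum of inverted residuals come from \citet{hs} and \citet{ps}. Updating the image of the direction by its own recurrence is the device of \citet{cg89}; its link with perturbed Lanczos recurrences is discussed by \citet{glc}. Energy estimates that rest on local relations appear in \citet{bollen}, \citet{st} and \citet{kl}, and the comparison of updated with true residuals in \citet{greenbaum97}. The scalar we follow is, up to a shift and a sign, the descent ratio in the analysis of the Fletcher--Reeves method by \citet{albaali}. What we add is the pivot identity \eqref{eq:id2} for changing matrices and the resulting bound that is uniform in $m$.

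\textbf{Analysis of warm-started bilevel methods:} The smoothness estimates are those of \citet{gw}. Combining error recursions for $y$ and $v$ with an inexact descent inequality is standard \citep{amigo,soba,ji,zhou}.

\section{Subspace-based Algorithm}
This section fixes the algorithm and introduces the form in which we analyze it.

\subsection{The LancBiO framework}
Let $H_1,H_2,\dots$ be symmetric matrices and let $r\neq0$. The dynamic Lanczos process starts from $q_0=0$, $\beta_1=0$, $q_1=r/\norm{r}$ and computes
\begin{equation}\label{eq:lanczos}
\alpha_j=q_j^\top(H_jq_j-\beta_jq_{j-1}),\qquad
\beta_{j+1}q_{j+1}=H_jq_j-\beta_jq_{j-1}-\alpha_jq_j,
\end{equation}
where $\beta_{j+1}$ is the norm of the last right-hand side. Let $Q_j=[q_1,\dots,q_j]$, and let $T_j$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_j$ and off-diagonal $\beta_2,\dots,\beta_j$. The subspace solution is
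\begin{equation}\label{eq:correction}
\Delta v_j=\norm{r}\,Q_jT_j^{-1}e_1 .
\end{equation}
We use the usual termination rule: if $\beta_{j+1}=0$, then $Q_j$ and $T_j$ are kept for all later steps, and if $r=0$, then every $\Delta v_j$ is zero.

LancBiO is listed in Algorithm~\ref{alg}. There and below, $w_k=(x_k,y_k)$, and $A_k,J_k,b_k,\hat v_k$ are the values at $w_k$. The iterations that update $x$ form the set $\mathcal{I}=\{mh+j:\ h\ge0,\ m_0<j\le m\}$.

\begin{algorithm}[ht]
\caption{LancBiO \citep{lancbio}, with the step-size schedule of its convergence theorem}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE integers $0\le m_0<m$, step sizes $\theta,\lambda$, initial points $x_1,y_1,v_0$
\FOR{$h=0,1,2,\dots$}
\STATE restart \eqref{eq:lanczos} from $r=b_{mh+1}-A_{mh+1}v_{mh}$
\FOR{$j=1,\dots,m$, with $k=mh+j$}
\STATE take step $j$ of \eqref{eq:lanczos} with $H_j=A_k$, and set $v_k=v_{mh}+\Delta v_j$
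\STATE $\est_k=\nabla_xf(w_k)-J_kv_k$
\STATE $x_{k+1}=x_k-\lambda\est_k$ if $j>m_0$, and $x_{k+1}=x_k$ otherwise
\STATE $y_{k+1}=y_k-\theta\nabla_yg(x_{k+1},y_k)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:formula}
Formula \eqref{eq:correction} is the one analyzed by \citet[Appendix~G.3]{lancbio}. Lines 12--13 of their Algorithm~2 print instead
\begin{equation}\label{eq:printed}
\Delta v_j=Q_jT_j^{-1}Q_j^\top\big(r+b_k-b_{mh+1}\big).
\end{equation}
The two agree when $b_k$ is constant and $Q_j$ has orthonormal columns. In general they differ, and \eqref{eq:source} is false for \eqref{eq:printed} (Proposition~\ref{prop:counter}). The necessary repair is to read $Q_j^\top r$ as $\norm{r}e_1$. The term $b_k-b_{mh+1}$ may then be dropped, as in the original proof, or kept (Remark~\ref{rem:refresh}).
\end{remark}

\subsection{Why conjugate gradients: a coupled recurrence}
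The basis $Q_j$ may be badly conditioned, so we work with the increments of $\Delta v_j$. Start from $r_1=r$, $p_0=u_0=s_0=0$ and $d_0=0$. As long as $r_j\ne0$, put $z_j=r_j/\norm{r_j}^2$ and
\begin{equation}\label{eq:cg}
\begin{gathered}
p_j=p_{j-1}+z_j,\qquad u_j=u_{j-1}+H_jz_j,\qquad d_j=z_j^\top u_j,\\
r_{j+1}=r_j-u_j/d_j,\qquad s_j=s_{j-1}+p_j/d_j .
\end{gathered}
\end{equation}
The second line requires a nonzero \emph{pivot} $d_j$. For a constant matrix $H$, this is CG with rescaled directions $p_j$, and $u_j=Hp_j$. For arbitrary matrices, $z_j^\top r_j=1$ still gives the first of the relations
\begin{equation}\label{eq:local}
r_j^\top r_{j+1}=0,\qquad z_{j+1}^\top u_j=-d_j ,
\end{equation}
and the second follows from the first because $u_j=d_j(r_j-r_{j+1})$. The only other orthogonality we shall need is a bound on the scalar
\begin{equation*}
\sigma_j:=p_j^\top r_{j+1}\qquad(\sigma_0=\sigma_1=0).
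\end{equation*}

\subsection{Relation to existing analyses}\label{sec:relation}
The original proof \citep[Appendices~F--H]{lancbio} derives a commutator identity for the Gram matrix of $Q_j$ and follows chains of Ritz values through $T_j,T_{j-1},\dots$ to enclose the spectrum of $T_j$. It then extends $T_j$ by a virtual step and invokes the Chebyshev bound for exact Lanczos. This is done for two reference matrices. An induction on five estimates, within and across epochs, keeps the perturbation small, and a recursion over three consecutive epochs gives the rate.

The lifting of \citet{chen26} could replace the chains of Ritz values. It still uses the Gram commutator, adds a dilation and a symmetric completion, and leaves the convergence of the exact process to be supplied. It also loses powers of $m$: the explicit enclosure in \citet[Proposition~3.2]{knyazev26} has a factor of order $m^3$, as the original does.

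We use $T_j$ only to identify $\Delta v_j$ with $s_j$. In exchange, we do not recover the accelerated inner rate of \citet[Lemma~3.10]{lancbio}, which \eqref{eq:source} does not require. Nor do we optimize the dependence on the condition number, which \eqref{eq:source} leaves unspecified.

\section{Theoretical Analysis}
We list the assumptions, describe a single epoch, and then state the convergence theorem. Complete proofs are in Appendices~\ref{app:smooth}--\ref{app:main}. Norms are Euclidean or spectral, $\norm{v}_H^2=v^\top Hv$, and Lipschitz constants refer to the joint variable $w$.

\begin{assumption}\label{as:f}
$f\in C^2$; the maps $\nabla_xf$, $\nabla_yf$ have Lipschitz constants $L_{fx}$, $L_{fy}$; and $\norm{\nabla_yf(x,y^*(x))}\le C_{fy}$ for all $x$.
\end{assumption}
\begin{assumption}\label{as:g}
$g\in C^2$; the maps $\nabla_xg$, $\nabla_yg$, $J$, $A$ have Lipschitz constants $L_{gx}$, $L$, $L_{gxy}$, $L_{gyy}$.
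\end{assumption}
\begin{assumption}\label{as:sc}
There is $\mu>0$ such that $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.
\end{assumption}

These are Assumptions~3.1--3.3 of \citet{lancbio}. Like the original proof, we also use that $\varphi^*:=\inf\varphi$ is finite. We do not need their Assumption~3.6, that $\nabla_xf$ is bounded, or their Assumption~3.9, that $\norm{y_1-y^*(x_1)}\le\sqrt3\mu/(8(m+1)^3L_{gyy})$. Note that $\mu I\preceq A(w)\preceq LI$ and $\norm{J(w)}\le L_{gx}$. Put $\kappa=L/\mu$.

\begin{lemma}\label{lem:smooth}
Under Assumptions~\ref{as:f}--\ref{as:sc}, $y^*$ is $(L_{gx}/\mu)$-Lipschitz, $\nabla\varphi$ is $L_\varphi$-Lipschitz, and for all $w=(x,y)$ and $w'$,
\begin{equation}\label{eq:smooth}
\norm{\hat v(w')-\hat v(w)}+\norm{G(w')-G(w)}\le C_0\big(1+\norm{y-y^*(x)}\big)\norm{w'-w}.
\end{equation}
Here $L_\varphi$ and $C_0$ depend only on the constants in the assumptions.
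\end{lemma}

\subsection{Properties of the Dynamic Lanczos Process}\label{sec:process}
The usual equivalence of Lanczos and CG survives when the matrix changes.

\begin{proposition}\label{prop:equiv}
Suppose that $r_1,\dots,r_j\neq0$ and $d_1,\dots,d_j>0$ in \eqref{eq:cg}. Then \eqref{eq:lanczos} reaches step $j$, the matrix $T_j$ is positive definite, and $\Delta v_j=s_j$. Moreover, $\beta_{j+1}=0$ if and only if $r_{j+1}=0$.
\end{proposition}

For a constant matrix one has $u_j=Hp_j$ and $d_j=p_j^\top Hp_j$. The next lemma gives the defects in these two relations exactly.

\begin{lemma}\label{lem:id}
Let $E_i=H_{i+1}-H_i$. Whenever $p_j,u_j,d_j$ are defined,
\begin{align}
H_jp_j-u_j&=\sum_{i<j}E_ip_i,\label{eq:id1}\\
p_j^\top u_j-d_j&=\sum_{i<j}(p_j-p_i)^\top E_ip_i.\label{eq:id2}
\end{align}
\end{lemma}

Set $\rho=(1+\frac{1}{32\kappa^2})^{-1/2}<1$ and $V_*=\frac{\mu(1-\rho)^2}{32\kappa}$. Consider any number $N$ of symmetric matrices with
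\begin{equation}\label{eq:variation}
\mu I\preceq H_j\preceq LI\quad(1\le j\le N),\qquad \sum_{j<N}\norm{H_{j+1}-H_j}\le V_* .
\end{equation}
Geometric growth of the directions makes the defects summable, and summable defects preserve the growth. This is the content of the following lemma.

\begin{lemma}\label{lem:stable}
Under \eqref{eq:variation}, recurrence \eqref{eq:cg} runs until it completes step $N$ or produces a zero residual. At each step,
\begin{equation}\label{eq:stable}
\norm{p_{j-1}}\le\rho\norm{p_j},\qquad d_j\ge\tfrac{\mu}{2}\norm{p_j}^2>0,\qquad|\sigma_j|\le\tfrac14 .
\end{equation}
\end{lemma}

\subsection{Convergence Analysis}
The first step of an epoch is an exact steepest descent step. The later steps cannot undo more than half of the decrease it guarantees.

\begin{lemma}\label{lem:contract}
Under \eqref{eq:variation}, for every $r$ and every $1\le j\le N$, the vector $\Delta v_j$ is well defined and
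\begin{equation*}
\norm{H_1^{-1}r-\Delta v_j}_{H_1}^2\le\Big(1-\frac1{2\kappa}\Big)\norm{H_1^{-1}r}_{H_1}^2 .
\end{equation*}
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:sc} hold, and let $M\ge1$ be an upper bound for $\varphi(x_1)-\varphi^*$, $\norm{y_1-y^*(x_1)}$ and $\norm{v_0}$. There is $c\in(0,1]$, depending only on $M$ and the constants in the assumptions, with the following property. For all integers $0\le m_0<m$ and all step sizes with
\begin{equation}\label{eq:steps}
0<\theta\le1/L,\qquad m\theta\norm{y_1-y^*(x_1)}^2\le c,\qquad 0<\lambda\le c\min\{\theta,1/m\},
\end{equation}
Algorithm~\ref{alg} is well defined and
\begin{equation}\label{eq:main}
\sum_{k\in\mathcal{I}}\norm{\nabla\varphi(x_k)}^2\le\frac{2\,(\varphi(x_1)-\varphi^*+1)}{\lambda}.
\end{equation}
In particular, \eqref{eq:source} holds for every $K\ge1$, with the implied constant $2(\varphi(x_1)-\varphi^*+1)$.
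\end{theorem}

To recover the original parameters, take $\theta=\theta_0/m$ and $\lambda=\lambda_0/m^4$. Then \eqref{eq:steps} holds for \emph{every} $m$ if $\theta_0\le\min\{1/L,c/M^2\}$ and $\lambda_0\le c\min\{\theta_0,1\}$. Under the original initialization assumption, it also holds for \emph{arbitrary} $\theta_0,\lambda_0>0$ once $m$ is large. Our threshold $c$ involves the initial gap $\varphi(x_1)-\varphi^*$, where the original one involves a global bound on $\nabla_xf$.

The same small constants $\theta_0,\lambda_0$ allow $\lambda=\lambda_0/m$. With $m_0\le m/2$, the average of $\norm{\nabla\varphi(x_k)}^2$ is then at most $\epsilon$ after $\mathcal{O}(m\epsilon^{-1})$ outer iterations, compared with $\mathcal{O}(m^4\epsilon^{-1})$ for the original step size.

\appendix
\section*{Appendix}

\section{Proof of the Smoothness Estimates}\label{app:smooth}
\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
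The Jacobian of $y^*$ is $-A^{-1}J^\top$, of norm at most $L_{gx}/\mu$. Mark values at $w'$ by a prime. Then
\begin{equation*}
A'(\hat v'-\hat v)=(b'-b)-(A'-A)\hat v,\qquad J'\hat v'-J\hat v=J'(\hat v'-\hat v)+(J'-J)\hat v .
\end{equation*}
These identities give \eqref{eq:smooth}, because $b,A,J,\nabla_xf$ are Lipschitz and
\begin{equation}\label{eq:vbound}
\norm{\hat v(w)}\le\big(C_{fy}+L_{fy}\norm{y-y^*(x)}\big)/\mu .
\end{equation}
Taking $w,w'$ on the graph of $y^*$ and using \eqref{eq:hyper} gives $L_\varphi=C_0(1+L_{gx}/\mu)$.
\end{proof}

\section{Properties of the Dynamic Process in Section~\ref{sec:process}}\label{app:process}
\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
Put $t_i=(-1)^{i-1}\norm{r_i}$, so that $t_iz_i=r_i/t_i$. Substituting $u_i=d_i(r_i-r_{i+1})$ into $H_iz_i=u_i-u_{i-1}$ and multiplying by $t_i$, we get
\begin{equation*}
H_i(r_i/t_i)=-d_{i-1}t_i\,r_{i-1}+(d_{i-1}+d_i)t_i\,r_i-d_it_i\,r_{i+1}\qquad(i\le j),
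\end{equation*}
where the first term is absent for $i=1$. Since $r_{i+1}\perp r_i$, comparison with \eqref{eq:lanczos} gives, successively for $i=1,\dots,j$,
\begin{equation*}
q_i=r_i/t_i,\qquad\alpha_i=(d_{i-1}+d_i)t_i^2,\qquad\beta_{i+1}=-d_it_it_{i+1}=d_i\norm{r_i}\norm{r_{i+1}}.
\end{equation*}
Thus $T_j=BDB^\top\succ0$, where $D=\diag(d_1,\dots,d_j)$ and $B$ is the invertible bidiagonal matrix with columns $t_ie_i-t_{i+1}e_{i+1}$ (here $e_{j+1}=0$). Let $P=[p_1,\dots,p_j]$ and $\mathbf{1}=(1,\dots,1)^\top$. We have $B\mathbf{1}=\norm{r}e_1$, and $Q_j=PB^\top$ because $q_i=t_i(p_i-p_{i-1})$. Hence $\Delta v_j=PD^{-1}\mathbf{1}=s_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
All four expressions vanish for $j=1$, so we compare increments from $j-1$ to $j$. The left side of \eqref{eq:id1} increases by $H_jp_j-H_{j-1}p_{j-1}-H_jz_j=E_{j-1}p_{j-1}$, as does the right side. By \eqref{eq:local} and the symmetry of $H_j$,
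\begin{equation*}
p_j^\top u_j-p_{j-1}^\top u_{j-1}=p_j^\top H_jz_j+z_j^\top u_{j-1}=z_j^\top H_jp_j-d_{j-1}.
\end{equation*}
So the left side of \eqref{eq:id2} increases by $z_j^\top(H_jp_j-u_j)$. Its right side increases by $z_j^\top\sum_{i<j}E_ip_i$, which is the same by \eqref{eq:id1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\eta_l=\sum_{i<l}\rho^{l-i}\norm{E_i}$. By \eqref{eq:variation},
\begin{equation*}
\sum_{l\le N}\eta_l\le\frac{V_*}{1-\rho}\le\frac{\mu}{32}.
\end{equation*}
The first inequality in \eqref{eq:stable} holds for $j=1$, since $p_0=0$. Suppose that step $j$ is reached and that this inequality holds at steps $1,\dots,j$. For $l\le j$ we then have $\norm{p_l}\ge\norm{p_1}>0$, and Lemma~\ref{lem:id} gives
\begin{equation*}
\norm{H_lp_l-u_l}\le\eta_l\norm{p_l},\qquad|p_l^\top u_l-d_l|\le2\eta_l\norm{p_l}^2 .
\end{equation*}
Consequently $\norm{u_l}\le2L\norm{p_l}$ and $d_l\ge(\mu-3\eta_l)\norm{p_l}^2\ge\frac\mu2\norm{p_l}^2$, so step $j$ can be completed. Since $p_l^\top r_l=1+\sigma_{l-1}$,
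\begin{equation*}
|\sigma_l-\sigma_{l-1}|=\frac{|d_l-p_l^\top u_l|}{d_l}\le\frac{4\eta_l}{\mu},
\end{equation*}
and summing over $l\le j$ gives $|\sigma_j|\le\frac14$.

If $j<N$ and $r_{j+1}\neq0$, then \eqref{eq:local} yields $\norm{z_{j+1}}\ge d_j/\norm{u_j}\ge\norm{p_j}/(4\kappa)$. As $p_j^\top z_{j+1}=\sigma_j\norm{z_{j+1}}^2$,
\begin{equation*}
\norm{p_{j+1}}^2=\norm{p_j}^2+(1+2\sigma_j)\norm{z_{j+1}}^2\ge\Big(1+\frac1{32\kappa^2}\Big)\norm{p_j}^2=\rho^{-2}\norm{p_j}^2 .
\end{equation*}
This is the first inequality at step $j+1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:contract}}\label{app:contract}
\begin{proof}
By the termination rule, Lemma~\ref{lem:stable} and Proposition~\ref{prop:equiv}, we may assume that $r_1,\dots,r_j\ne0$ and $\Delta v_j=s_j$. Since $\norm{p_1}=1/\norm{r}$, \eqref{eq:stable} gives
\begin{equation*}
S:=\sum_{i\le j}\frac{\norm{p_i}}{d_i}\le\frac2\mu\sum_{i\le j}\frac1{\norm{p_i}}\le\frac{2\norm{r}}{\mu(1-\rho)},\qquad\text{so}\qquad4V_*S^2\le\frac{\norm{r}^2}{2L}.
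\end{equation*}
By \eqref{eq:id1} and \eqref{eq:variation}, $\norm{u_l-H_1p_l}\le2V_*\norm{p_l}$. The true residuals $\bar r_i=r-H_1s_{i-1}$ therefore satisfy
\begin{equation*}
\norm{\bar r_i-r_i}=\Big\|\sum_{l<i}\frac{u_l-H_1p_l}{d_l}\Big\|\le2V_*S\qquad(i\le j+1).
\end{equation*}
Let $\psi(s)=\norm{H_1^{-1}r-s}_{H_1}^2$. Factoring each difference of squares $\psi(s_{i-1})-\psi(s_i)$, we obtain
\begin{equation*}
\psi(0)-\psi(s_j)=\sum_{i\le j}\frac{p_i^\top(\bar r_i+\bar r_{i+1})}{d_i}\ge\sum_{i\le j}\frac{1+\sigma_{i-1}+\sigma_i}{d_i}-4V_*S^2 .
\end{equation*}
All terms of the last sum are positive, and the first equals $1/d_1\ge\norm{r}^2/L$. Hence $\psi(0)-\psi(s_j)\ge\norm{r}^2/(2L)\ge\psi(0)/(2\kappa)$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}
The proof is one induction, in three steps. Short past steps in $x$ make the Hessians vary slowly. Lemma~\ref{lem:contract} then bounds the errors in $v$. The descent inequality finally returns the bound on the steps, with one more step included.

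We use one fact about sequences. If nonnegative numbers satisfy $a_{i+1}\le(1-\delta)a_i+\tau_i$ for $1\le i<n$, with $0<\delta\le1$, then
\begin{equation}\label{eq:seq}
\max_{i\le n}a_i^2\quad\text{and}\quad\delta\sum_{i\le n}a_i^2\quad\text{are both at most}\quad a_1^2+\frac1\delta\sum_{i<n}\tau_i^2 .
\end{equation}
Indeed, convexity gives $a_{i+1}^2\le(1-\delta)a_i^2+\tau_i^2/\delta$, and these inequalities can be summed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The letter $C$ denotes constants that depend only on $M$ and the constants in the assumptions, and never on $c,m,m_0,\theta,\lambda,K$. Write $Y_k=\norm{y_k-y^*(x_k)}$ and $\xi_k=\norm{x_{k+1}-x_k}$. We show by induction on $K$ that $w_1,\dots,w_K$ are well defined and
\begin{equation}\label{eq:ind}
\sum_{k<K}\xi_k^2\le4(M+1)\lambda .
\end{equation}
This is trivial for $K=1$. Assume it for some $K\ge1$.

\medskip\noindent\textbf{Step 1: bounding the motion of $(x,y)$.}
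The map $y\mapsto y-\theta\nabla_yg(x_{k+1},y)$ fixes $y^*(x_{k+1})$, and its Jacobian has norm at most $1-\theta\mu$. It moves $y_k$ by at most $\theta L\norm{y_k-y^*(x_{k+1})}$. Since $\norm{y_k-y^*(x_{k+1})}\le Y_k+C\xi_k$, we have for $k<K$
\begin{equation*}
Y_{k+1}\le(1-\theta\mu)Y_k+C\xi_k,\qquad\norm{w_{k+1}-w_k}\le C(\theta Y_k+\xi_k).
\end{equation*}
By \eqref{eq:seq}, \eqref{eq:ind} and \eqref{eq:steps},
\begin{equation}\label{eq:Y}
\max_{k\le K}Y_k^2+\theta\sum_{k\le K}Y_k^2\le C\Big(Y_1^2+\frac\lambda\theta\Big)\le C .
\end{equation}
Consider the epochs $h$ with $mh<K$, and let $\ell_h$ be the sum of $\norm{w_{k+1}-w_k}$ over the indices $k<K$ with $mh<k\le mh+m$. By the Cauchy--Schwarz inequality and the first bound in \eqref{eq:Y},
\begin{equation}\label{eq:ell}
\sum_h\ell_h^2\le m\sum_{k<K}\norm{w_{k+1}-w_k}^2\le Cm(\theta Y_1^2+\lambda)\le Cc .
\end{equation}
Choose $c$ so small that this implies $L_{gyy}\ell_h\le V_*$. Then the Hessians of each epoch, up to index $K$, satisfy \eqref{eq:variation}. In particular, $v_K$ and $w_{K+1}$ are well defined.

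\medskip\noindent\textbf{Step 2: bounding the errors in $v$.}
Let $n=mh+1\le K$ and $R_h=\norm{v_{mh}-\hat v_n}_{A_n}$. In epoch $h$ we have $H_1=A_n$ and $H_1^{-1}r=\hat v_n-v_{mh}$. For $k\le K$, Lemma~\ref{lem:contract} gives the first estimate below, and \eqref{eq:smooth} with \eqref{eq:Y} gives the second:
\begin{equation}\label{eq:epoch}
\begin{aligned}
\norm{v_k-\hat v_n}_{A_n}&\le\big(1-\tfrac1{2\kappa}\big)^{1/2}R_h&&(n\le k<n+m),\\
\norm{\hat v_k-\hat v_n}&\le C\ell_h&&(n\le k\le n+m).
\end{aligned}
\end{equation}
If $n+m\le K$, then $A_{n+m}\preceq A_n+V_*I\preceq(1+\frac1{4\kappa})A_n$. Since $(1+\frac1{4\kappa})(1-\frac1{2\kappa})\le(1-\frac1{8\kappa})^2$, it follows that
\begin{equation*}
R_{h+1}\le\big(1-\tfrac1{8\kappa}\big)R_h+C\ell_h .
\end{equation*}
Also $R_0\le C$ by \eqref{eq:vbound}. Thus \eqref{eq:seq} and \eqref{eq:ell} give $\sum_hR_h^2\le C$, and \eqref{eq:epoch} gives
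\begin{equation}\label{eq:V}
\sum_{k\le K}\norm{v_k-\hat v_k}^2\le Cm\sum_h(R_h^2+\ell_h^2)\le Cm .
\end{equation}

\medskip\noindent\textbf{Step 3: closing the induction by descent.}
We have $\est_k=G(w_k)-J_k(v_k-\hat v_k)$. Applying \eqref{eq:smooth} at $w=(x_k,y^*(x_k))$ shows that $\norm{\est_k-\nabla\varphi(x_k)}\le C(Y_k+\norm{v_k-\hat v_k})$. By \eqref{eq:Y}, \eqref{eq:V} and \eqref{eq:steps},
\begin{equation*}
\frac\lambda2\sum_{k\le K}\norm{\est_k-\nabla\varphi(x_k)}^2\le C\lambda\Big(\frac1\theta+m\Big)\le Cc .
\end{equation*}
Choose $c$ so that the right side is at most $1$ and $cL_\varphi\le\frac12$. Since $\lambda\le c$, for $k\in\mathcal{I}$ with $k\le K$ the smoothness of $\varphi$ gives
\begin{align*}
\varphi(x_{k+1})-\varphi(x_k)&\le-\lambda\nabla\varphi(x_k)^\top\est_k+\frac\lambda4\norm{\est_k}^2\\
&=-\frac\lambda2\norm{\nabla\varphi(x_k)}^2-\frac{\xi_k^2}{4\lambda}+\frac\lambda2\norm{\est_k-\nabla\varphi(x_k)}^2 .
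\end{align*}
For $k\notin\mathcal{I}$, the point $x_k$ does not move. Summing over $k\le K$, we find
\begin{equation*}
\frac\lambda2\sum_{k\in\mathcal{I},\,k\le K}\norm{\nabla\varphi(x_k)}^2+\frac1{4\lambda}\sum_{k\le K}\xi_k^2\le\varphi(x_1)-\varphi^*+1\le M+1 .
\end{equation*}
The bound on the second sum is \eqref{eq:ind} for $K+1$. The requirements on $c$ do not involve $K$, so the induction is complete, and the bound on the first sum is \eqref{eq:main}. Every $k$ with $(k\bmod m)>m_0$ lies in $\mathcal{I}$, so \eqref{eq:source} follows.
\end{proof}

\section{The Correction in the Original Pseudocode}\label{app:printed}
It is known from finite-precision computation that $Q_j^\top r$ and $\norm{r}e_1$ are not interchangeable once orthogonality is lost; see \citet{chen24} for background. In the dynamic process the distinction matters even in exact arithmetic. For $x\in\mathbb{R}$ and $y=(y^{(1)},y^{(2)},y^{(3)})$, let $f(x,y)=\sqrt{1+x^2}$ and
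\begin{equation*}
g(x,y)=\tfrac12(y^{(1)})^2+(y^{(2)}-x)^2+\tfrac12(y^{(3)})^2+\tfrac14(1-\cos y^{(1)})\sin y^{(3)} .
\end{equation*}
The last term has bounded derivatives and a Hessian of norm at most $\frac34$. Hence Assumptions~\ref{as:f}--\ref{as:sc} hold, $\nabla_xf$ is bounded, $y^*(x)=(0,x,0)$ and $\varphi(x)=\sqrt{1+x^2}$. Start from $x_1=0$, $y_1=(0,0,\varepsilon)$ and $v_0=(1,1,0)$. For small $\varepsilon$, all assumptions of \citet[Theorem~3.11]{lancbio} are satisfied.

\begin{proposition}\label{prop:counter}
Let $m\ge6$ be even, $0\le m_0\le m-3$, $0<\theta<1$, $\lambda>0$ and $0<\varepsilon\le\frac1{18}$. On this problem, Algorithm~\ref{alg} with \eqref{eq:printed} in place of \eqref{eq:correction} never breaks down, and the left side of \eqref{eq:source} does not tend to zero.
\end{proposition}

\begin{proof}
Whatever the $x_k$ are, $y_k^{(1)}=0$ and $y_k^{(3)}=(1-\theta)^{k-1}\varepsilon$. So $b_k=0$ and $A_k=\diag(a_k,2,1)$, where $a_k=1+\frac14\sin y_k^{(3)}$ decreases strictly. The numbers $V_h=a_{mh+1}-a_{mh+m}$ have sum at most $\varepsilon/4$.

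Suppose that $v_{mh}$ lies in the plane of the first two coordinates, on neither axis. The same then holds for $r=-H_1v_{mh}$, so $U=[q_1,q_2]$ is an orthonormal basis of that plane. The numbers $\gamma_j=q_1^\top H_jq_2=(2-a_j')\,|q_1^{(1)}q_2^{(1)}|$, where $a_j'=a_{mh+j}$, are positive and strictly increasing. By induction in \eqref{eq:lanczos}, the Lanczos vectors alternate between $q_1$ and $q_2$, with $\beta_{j+1}=\gamma_j-\beta_j\in(0,\gamma_j]$. Since $\beta_{j+2}-\beta_j=\gamma_{j+1}-\gamma_j$, we have $\beta_j\in[0,V_h]$ for odd $j$ and $\beta_j\in[\gamma_1,\gamma_1+V_h]$ for even $j$. Also $|\alpha_j-q_j^\top H_1q_j|\le V_h$.

For even $j\le m$, the matrix $T_j$ is therefore within $3V_h$ of $\bar T=I_{j/2}\otimes U^\top H_1U\succeq I$. Thus $T_m$ and its leading blocks are positive definite, and $\norm{T_j^{-1}-\bar T^{-1}}\le6V_h$. Because $Q_j=[U,\dots,U]$, we have $\norm{Q_j}^2=j/2$ and $Q_j\bar T^{-1}Q_j^\top r=-\frac j2v_{mh}$. Using $\norm{r}\le2\norm{v_{mh}}$, we obtain
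\begin{equation}\label{eq:overshoot}
\big\|v_{mh+j}-\big(1-\tfrac j2\big)v_{mh}\big\|\le6jV_h\norm{v_{mh}}\qquad(j\le m\text{ even}).
\end{equation}
Put $\tilde v_h=(1-m/2)^{-h}v_{mh}$. With $j=m$, \eqref{eq:overshoot} gives $\norm{\tilde v_{h+1}-\tilde v_h}\le18V_h\norm{\tilde v_h}$. By induction, $\norm{\tilde v_h}\le2$ and $\norm{\tilde v_h-v_0}\le9\varepsilon\le\frac12$. All corrections lie in the plane, so the supposition on $v_{mh}$ holds in every epoch.

Now let $k=mh+m-2$ and $h\to\infty$. Since $V_h\to0$, \eqref{eq:overshoot} gives $|v_k^{(2)}|\to\infty$, and hence $|x_{k+1}-x_k|=\lambda|\varphi'(x_k)+2v_k^{(2)}|\to\infty$. Thus $\max\{\varphi'(x_k)^2,\varphi'(x_{k+1})^2\}\to1$. Both indices occur in the sum in \eqref{eq:source}, so the left side there has lower limit at least $1/(m-m_0)$.
\end{proof}

\begin{remark}\label{rem:refresh}
The other feature of \eqref{eq:printed}, the refreshed right-hand side, is harmless. Suppose that $Q_jT_j^{-1}Q_j^\top(b_k-b_{mh+1})$ is added to \eqref{eq:correction}. By Appendix~\ref{app:process}, $Q_jT_j^{-1}Q_j^\top=\sum_{i\le j}p_ip_i^\top/d_i$, which has norm at most $2m/\mu$. The first line of \eqref{eq:epoch} thus gains a term $Cm\ell_h$, and Step~2 holds with $m\ell_h$ in place of $\ell_h$. If $m$ is replaced by $m^3$ in \eqref{eq:steps}, the estimate \eqref{eq:ell} gives $\sum_h(m\ell_h)^2\le Cc$, and the rest of the proof is unchanged. These conditions still include the original regime $\theta\sim1/m$, $\lambda\sim1/m^4$, $\norm{y_1-y^*(x_1)}=\mathcal{O}(m^{-3})$.
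\end{remark}

\end{document}
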